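\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\top}}
\newcommand{\Bag}{\mathcal{B}}

\title{Solving Linear Programs over Conjunctive Queries\\ by Sampling and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capelli, Crosetti, Niehren and Ramon showed that a linear program $L$ whose
variables are the answers of fixed conjunctive queries on a database of size
$N$ can be solved in time about $(|L|+N^k)^{2.373}$, where $k$ is a fractional
hypertree width. We remove the factor $2.373$ from the exponent of $N$. Let $m$
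count the constraints and weight expressions of $L$, let $\sw\le k$ be the
corresponding submodular width, and let $U$ bound the coefficients and the total
weight of some optimal solution. For every fixed $\delta>0$, our randomized
algorithm reaches additive error $\eps$ in the objective and the constraints
with
$O(|L|+\sqrt m\,(N^{\sw}+m^\omega)(Nm)^\delta\log^3(U/\eps))$
arithmetic operations, where $\omega$ is the exponent of matrix multiplication.
For mixed packing and covering programs whose numbers and optimum have
polynomially bounded range, a second algorithm reaches any fixed relative error
with a number of operations nearly linear in $N^{\sw}+|L|$. It applies to
resource delivery, privacy budgeting and the $s$-measure of graph patterns.
\end{abstract}

\tableofcontents

\section{Introduction}

Many optimization problems ask for a weighting of the answers of a database
query, subject to linear constraints on grouped sums of the weights. Capelli,
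Crosetti, Niehren and Ramon~\cite{CCNR} introduced the language LP(CQ) for such
problems. The natural interpretation of a program has one variable per answer.
Their main result replaces it by an equivalent factorized interpretation with
$O(N^k)$ variables, where $N$ is the size of the database and $k$ is the
fractional hypertree width of decompositions compatible with the program.
Passing this interpretation to the general solver of~\cite{CLS} yields the time
bound $O((|L|+N^k)^{2.373})$ for a closed program $L$ over fixed
queries~\cite[Section~4]{CCNR}.

The solver thus more than doubles the exponent that the factorization achieved.
We show that this loss can be avoided. Our algorithms optimize over the natural
interpretation without writing it down. They use the factorization only as a
data structure for sampling and counting answers.

Our main contribution, Theorem~\ref{thm:main}, allows coefficients of arbitrary
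signs. Suppose that $L$ has $m$ constraints and weight expressions, and that the
answers have a factorization of size $F$. Given a bound $U$ on the coefficients
and on the total weight of an optimal solution, a randomized interior point
method solves $L$ to additive error $\eps$ with
\[
  \sqrt m\,(F+m^\omega)
\]
arithmetic operations, up to a factor $(Fm)^\delta\log^3(U/\eps)$ for any fixed
$\delta>0$. Here $\omega<2.373$ is the exponent of matrix
multiplication~\cite{AW}. As with the solver of~\cite{CLS}, the error affects
both the objective and the constraints, and the cost is counted in operations on
real numbers.

Our second contribution, Theorem~\ref{thm:pos}, concerns programs that consist
of packing and covering constraints, as do all three applications
in~\cite{CCNR}. For a fixed relative error, the dependence on $m$ above
disappears. The cost is $F+|L|$, up to factors polylogarithmic in these sizes and
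in the range of the numbers and of the optimum.

Both algorithms accept overlapping factorizations along several tree
decompositions. By~\cite{PANDA} we may therefore take $F$ nearly equal to
$N^{\sw}$, where $\sw\le k$ is a submodular width.

\subsection{A Concrete Example}\label{sec:example}

Consider a graph with $v$ vertices and $N$ edges, and the query for $6$-cycles
\[
 Q=\mathit{edge}(x_1,x_2)\wedge\mathit{edge}(x_2,x_3)\wedge\dots\wedge
 \mathit{edge}(x_6,x_1).
\]
The $s$-measure of this pattern~\cite[Section~7.2]{CCNR} is the optimal value of
\[
\begin{array}{ll}
\textbf{maximize} & \mathbf{weight}_{\mathit{true}}(Q)\\
\textbf{subject to} & \mathbf{weight}_{x_i=a}(Q)\le 1
 \quad\text{for all $i\le 6$ and all vertices $a$.}
\end{array}
\]
Take $v=N^{2/3}$, so that $m=O(N^{2/3})$. There may be $\Theta(N^3)$ answers,
while the bags $\{x_1,x_i,x_{i+1}\}$ give a factorization of size
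$O(vN)=O(N^{5/3})$. A general solver applied to it gives a bound of about
$N^{3.96}$. A cutting plane method gives about $N^{7/3}$.
Theorem~\ref{thm:main} gives $N^{2+\delta}$ for any inverse polynomial error, and
Theorem~\ref{thm:pos} gives nearly $N^{5/3}$ for any fixed relative error.

\subsection{Related Work}

Factorized interpretations have also been derived from circuit
representations~\cite{CCNR19,CDD}. These works reduce the size of the program
that is handed to a solver. Submodular width is due to Marx~\cite{Marx}. We use
the algorithm PANDA~\cite{PANDA} as a black box, and refer to~\cite{Jaguar} for a
recent alternative approach to query evaluation within this width.

Known tools already improve on the bound of~\cite{CCNR} in some regimes. One can
run the method of Lee and Sidford~\cite{LS15} on the natural interpretation,
which has up to $N^\rho$ variables for the fractional edge cover number $\rho$.
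One can also run the cutting plane method of~\cite{JLSW} on the dual, and
separate by dynamic programming on the output of PANDA. The following table
compares the bounds. It omits logarithmic factors, arbitrarily small powers and
the cost of reading $L$.
\[
\begin{array}{l|l}
\text{Method}&\text{Operations}\\\hline
\text{factorized interpretation~\cite{CCNR,CLS}}&(m+N^k)^{2.373}\\
\text{natural interpretation with~\cite{LS15}}&\sqrt m\,(N^\rho+m^2)\\
\text{cutting planes~\cite{JLSW} with~\cite{PANDA}}&m\,(N^{\sw}+m^2)\\\hline
\text{Theorem~\ref{thm:main}}&\sqrt m\,(N^{\sw}+m^\omega)\\
\text{Theorem~\ref{thm:pos} (packing and covering, fixed error)}&N^{\sw}+|L|
\end{array}
\]
The number $\rho$ is unbounded even on acyclic queries. Theorem~\ref{thm:main}
improves both terms of the third line. The first two lines can still be smaller
when $m$ is large relative to the factorization. Moreover, the three earlier
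bounds are linear in $\log(U/\eps)$, whereas ours is cubic.

The path that our interior point method follows is essentially that of the Lewis
weight barrier of Lee and Sidford~\cite{LS19}, written with the determinantal
description of Lewis weights (see~\cite{CP}). Few-pass implementations of that
method appear in~\cite{LSZZZ}, and Apers and Gribling~\cite{AG} estimate its
gradients and Hessians by quantum sampling. These works access an explicit list
of constraints. Here we treat the ellipsoid as a variable, which lets us analyze
sampled gradient steps directly, and we draw the samples from a factorization.
The sampler builds on random projections as used in~\cite{SS} and on top-down
sampling from joins~\cite{ZCLHY}. Leverage score sampling from joins was studied
for regression in~\cite{JSWY}.

Our second algorithm adapts the parallel algorithm of Young~\cite{Young} and uses
his potential function. Implicit packing problems were treated in~\cite{CQ}, and
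counting paths to update exponentially many flow variables appears
in~\cite{AKR,HHS}. Rounding to handle an additive inequality over a join appears
in~\cite{AIMPS}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} treats general
programs and Section~\ref{sec:pos} treats packing and covering programs. The
sampling lemma used in Section~\ref{sec:main} does not involve linear
programming, and we defer its proof to Section~\ref{sec:sampling}.
Section~\ref{sec:app} returns to the applications.

\section{Preliminaries}\label{sec:prelim}

We count arithmetic operations and comparisons on real numbers, and a randomized
algorithm may draw uniform numbers from $[0,1]$. The notation $\tilde O$ hides
polylogarithmic factors. The norm $\|\cdot\|$ is Euclidean on vectors and
Frobenius on matrices, and it extends to tuples by summing squares.

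\subsection{Linear Programs with Conjunctive Queries}

We fix finitely many conjunctive queries. For each of them we fix a family of
sets of free variables, called its \emph{scopes}. All constants may depend on
these fixed data. The number $N\ge2$ bounds the size of the domain and of every
relation of the database. Equality atoms are read as relations.

A \emph{weighting} $x$ assigns a nonnegative real to each answer of each query.
For a scope $S$ of $Q$ and an assignment $\beta$ of $S$, the \emph{weight
expression} $\mathbf{weight}_{S=\beta}(Q)$ denotes the total weight of the answers
of $Q$ that extend $\beta$. A \emph{program} $L$ optimizes a linear combination of
weight expressions subject to linear inequalities between weight expressions.
These are the closed programs of~\cite{CCNR}. Their open programs unfold into
closed ones with the same queries and scopes in the weight expressions, so our
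results apply after this unfolding.

We assume that the queries are quantifier free. As observed
in~\cite[Section~4.3]{CCNR}, dropping the quantifiers does not change which
values the weight expressions can jointly take.

Let $A$ be the disjoint union of the answer sets. Let $m$ be one plus the number
of inequalities and distinct weight expressions in $L$. For $\alpha\in A$, the
$0/1$ vector $\chi_\alpha$ has one coordinate equal to $1$, followed by one
coordinate per weight expression of $L$ that tells whether $\alpha$ contributes to
it. It has $O(1)$ nonzero entries, since $\alpha$ contributes to at most one
expression per scope. After collecting terms, the natural interpretation of $L$
reads
\begin{equation}\label{eq:primal}
 \opt=\max\{c\T x : Mx\le b,\ x\in\R_{\ge0}^A\},
 \qquad M_\alpha=\bar M\chi_\alpha,\quad c_\alpha=\bar c\T\chi_\alpha .
\end{equation}
Here $M_\alpha$ is a column of $M$, and $\bar M$, $\bar c$, $b$ are the
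\emph{coefficients} of $L$. A function on $A$ is \emph{additive} if it is given
as $\alpha\mapsto\bar f\T\chi_\alpha$ for a vector $\bar f$.

\subsection{Tree Decompositions and Covers}

A \emph{decomposition} of a query $Q$ is a rooted tree with a bag $\Bag(u)$ of
variables at each node $u$. The nodes containing any given variable must be
connected, and every atom and every scope must be contained in a bag. We keep one
decomposition for each possible set of bags, so there are $O(1)$ of them.

Let $\mathcal P(Q)$ consist of the monotone submodular functions $h$ on sets of
variables with $h(\emptyset)=0$ and $h\le1$ on the variable set of each atom. We
define
\[
 \sw=\max_Q\ \max_{h\in\mathcal P(Q)}\ \min_{T}\ \max_{u\in T}\ h(\Bag(u)),
\]
where $T$ ranges over the decompositions of $Q$. This is the usual submodular
width if every scope lies within an atom. Each $h\in\mathcal P(Q)$ is bounded by
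the fractional edge cover number, so $\sw$ is at most the width $k$ used
in~\cite{CCNR}. We assume that some query has a variable, so that $\sw\ge1$.

\begin{defi}
A \emph{block} consists of a decomposition of a query $Q$ and a relation $R_u$ on
each bag, such that every tuple of the join of the $R_u$ is an answer of $Q$. Its
size is $\sum_u|R_u|$. A \emph{cover} is a list of $O(1)$ blocks whose joins
together contain all answers of all the queries. Its size is the sum of their
sizes.
\end{defi}

The bag projections used in~\cite{CCNR} form a cover with one block per query.
The following is a standard consequence of~\cite{PANDA}.

\begin{lem}\label{lem:cover}
A cover of size $\tilde O(N^{\sw})$ can be computed in time $\tilde O(N^{\sw})$.
\end{lem}
\begin{proof}
Given a nonempty family $\mathcal C$ of sets of variables of $Q$, PANDA computes
relations $(R_B)_{B\in\mathcal C}$ such that every answer $\alpha$ has
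$\alpha_{|B}\in R_B$ for some $B\in\mathcal C$. It takes time $\tilde O(N+N^e)$,
where $e=\max_{h\in\mathcal P(Q)}\min_{B\in\mathcal C}h(B)$.

Run it on every family that contains a bag of each decomposition. For these
families $e\le\sw$. Let $R_B$ be the union of the relations obtained for $B$,
without the tuples that violate an atom contained in $B$. Each decomposition now
gives a block. If an answer $\alpha$ were in none of them, then
$\{B:\alpha_{|B}\notin R_B\}$ would be one of the families processed, which is a
contradiction.
\end{proof}

From now on a cover of size at most $F$ is given, where $F\ge2$. We redefine $A$
as the disjoint union of the joins of its blocks. This only repeats columns
of~\eqref{eq:primal}, and the weights of the copies of an answer can be added up
at the end. We have $|A|\le F^{O(1)}$, and we assume $A\ne\emptyset$.

Two passes over the tree of a block~\cite{Yann} compute, for each bag tuple, the
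number of tuples of the join that extend it. This takes $\tilde O(F)$ operations
and in particular yields $|A|$.

\section{Solving general programs efficiently}\label{sec:main}

\begin{thm}\label{thm:main}
Fix $\delta>0$. Let $U\ge2$ and $0<\eps\le1/2$ be given. Suppose that the
coefficients of $L$ have absolute value at most $U$, and that $L$ has an optimal
weighting of total weight at most $U$. There is a randomized algorithm that, with
probability at least $2/3$, lists the nonzero entries of a weighting $x$ with
\[
  Mx\le b+\eps\mathbf 1\qquad\text{and}\qquad c\T x\ge\opt-\eps .
\]
Given a cover of size at most $F$, it uses
\[
  O\bigl(|L|+\sqrt m\,(F+m^\omega)\,(Fm)^\delta\log^3(U/\eps)\bigr)
\]
operations. Given only the database, the same bound holds with $F=N^{\sw}$.
\end{thm}

The last sentence follows from the rest by Lemma~\ref{lem:cover}, on decreasing
$\delta$. For the proof we multiply $U$ by a constant so that it also bounds the
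entries of $M$ and $c$, and we put $\Lambda=\log(FmU/\eps)$.

We use an even constant $p\ge12$, to be chosen in terms of $\delta$. Constants in
$O(\cdot)$ may depend on $p$. Let $\lambda$ be the largest power of $1/2$ such
that
\begin{equation}\label{eq:lambda}
  \lambda^{-p/2}\ge m|A|\qquad\text{and}\qquad\lambda\le\lambda_p ,
\end{equation}
where $\lambda_p>0$ is a sufficiently small constant. Thus
$1/\lambda=O((m|A|)^{2/p})$, and a factor $\lambda$ absorbs any of the constants
below.

\subsection{A Bounded Dual}

Add to~\eqref{eq:primal} the row $\sum_\alpha x_\alpha\le U$, numbered $0$, and
pad with rows $0\le0$ until there are exactly $m$ rows. This preserves $\opt$ and
the form of~\eqref{eq:primal}. Put
\[
  Y=3U^2/\eps,\qquad Y_0=2mUY,\qquad Y_i=Y\quad(1\le i<m).
\]
We work with the program
\begin{equation}\label{eq:dual}
 \min\{b\T y : M_\alpha\T y\ge c_\alpha\ (\alpha\in A),\quad
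                0\le y_i\le2Y_i\ (0\le i<m)\}.
\end{equation}
Every feasible $y$ has $b\T y\ge\opt$ by weak duality.

To obtain a simple starting point, we repeat each of the $2m$ box constraints
$\lambda^{-p}/2$ times. The algorithm always treats the copies together. Write all
the constraints as $s_j(y):=M_j\T y-c_j\ge0$. Sums over $j$ range over the answers
and all these copies. Every $M_j$ is nonzero, thanks to row $0$.
By~\eqref{eq:lambda}, the number $n$ of constraints satisfies
\begin{equation}\label{eq:n}
 n=|A|+m\lambda^{-p}\le2\lambda^{-3p/2},
 \qquad\text{so}\qquad (4n)^{-2/p}\ge\lambda^3/2 .
\end{equation}

\begin{lem}\label{lem:penalty}
Suppose that numbers $x_j\ge0$ satisfy $\sum_jx_jM_j=b$ and
$\sum_jx_jc_j\ge\opt-\eps$. Then their restriction $x$ to $A$ satisfies the two
inequalities of Theorem~\ref{thm:main}.
\end{lem}
\begin{proof}
Let $z_i$ be the sum of the $x_j$ over the copies of $y_i\le2Y_i$. Then
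$Mx\le b+z$ and $c\T x-2\sum_iY_iz_i\ge\opt-\eps$. The second inequality of the
theorem follows. Moreover $\opt\ge-U^2$, and row $0$ gives $c\T x\le U(U+z_0)$.
Since $Y_i\ge Y\ge U$, we get $Y\sum_iz_i\le2U^2+\eps\le3U^2$. Hence every $z_i$
is at most $\eps$.
\end{proof}

\subsection{Centered States}

A \emph{state} $(y,E,t)$ consists of a point $y$ with all $s_j(y)>0$, an
invertible $m\times m$ matrix $E$ and a number $t>0$. It defines
\[
 a_j=\frac{E\T M_j}{s_j(y)},\qquad r_j=\|a_j\|,\qquad
 \bar a_j=\frac{a_j}{r_j},\qquad w_j=r_j^p .
\]

\begin{defi}
The \emph{residual} of a state is the pair $\nabla=(g,G)$ with
\[
 g=tE\T b-\sum_jw_ja_j,\qquad G=\sum_jw_j\bar a_j\bar a_j\T-I .
\]
The state is \emph{centered} if $\|\nabla\|\le\lambda^5$.
\end{defi}

For intuition, $E$ describes an ellipsoid around $y$, and $\nabla$ is the gradient
of $t\,b\T y-\log|\det E|+\frac1p\sum_jr_j^p$ in the coordinates of this
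ellipsoid. The proofs do not use this interpretation.

\begin{lem}\label{lem:start}
The state with $y^0=(Y_i)_i$, $E^0=\lambda\,\mathrm{diag}(Y_i)$ and
$t^0=\lambda^5/(mUY_0)$ is centered.
\end{lem}
\begin{proof}
For the box constraints of coordinate $i$, the vectors $a_j$ are $\pm\lambda$
times the $i$-th unit vector. Together the box constraints therefore contribute
$0$ to the sum in $g$ and $I$ to the sum in $G$.

For $\alpha\in A$ we have $s_\alpha(y^0)\ge Y_0-mUY=Y_0/2$ and
$\|(E^0)\T M_\alpha\|\le\lambda(Y_0+mUY)$, so $r_\alpha\le3\lambda$. The answers
contribute at most $2|A|(3\lambda)^p\le2\cdot3^p\lambda^6$ in norm. Finally,
$\|t^0(E^0)\T b\|\le\lambda^6$.
\end{proof}

A \emph{direction} is a pair $z=(h,X)$ of a vector and a symmetric matrix. Given
a state and a direction, we write
\[
 u_j=a_j\T h,\qquad v_j=\bar a_j\T X\bar a_j,\qquad \xi_j=\|X\bar a_j\|\ge|v_j| .
\]
For a family of reals $e=(e_j)$, let $\|e\|_w^2=\sum_jw_je_j^2$.

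\begin{lem}\label{lem:basic}
In a centered state we have $r_j\le2$ and $\sum_jw_j\le2m$. For every direction
and every family $e$,
\begin{gather}
 \tfrac14\lambda^3\|h\|^2\le\|u\|_w^2\le4\|h\|^2,\qquad
 \|v\|_w^2\le\|\xi\|_w^2\le\tfrac{17}{16}\|X\|^2,\label{eq:uv}\\
 \Bigl\|\sum_jw_je_ja_j\Bigr\|\le2\|e\|_w,\qquad
 \Bigl\|\sum_jw_je_j\bar a_j\bar a_j\T\Bigr\|\le2\|e\|_w .\label{eq:adj}
\end{gather}
\end{lem}
\begin{proof}
The eigenvalues of $\sum_jw_j\bar a_j\bar a_j\T=I+G$ lie in
$[\frac{15}{16},\frac{17}{16}]$. Hence $w_j\le\frac{17}{16}$,
$r_j^2\le\frac{17}{16}$, and taking the trace bounds $\sum_jw_j$. The upper
bounds in~\eqref{eq:uv} follow from $\|u\|_w^2=\sum_jw_jr_j^2(\bar a_j\T h)^2$
and $\|\xi\|_w^2=\mathrm{tr}(X^2(I+G))$.

The sum $\sum_jw_j(\bar a_j\T h)^2$ is at least $\frac{15}{16}\|h\|^2$. The
indices with $w_j<1/(4n)$ contribute at most $\frac14\|h\|^2$ to it. All other
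indices have $r_j^2\ge\lambda^3/2$ by~\eqref{eq:n}. This gives the lower bound.

The inner products of the two sums in~\eqref{eq:adj} with $h$ and with $X$ are
$\sum_jw_je_ju_j$ and $\sum_jw_je_jv_j$. So~\eqref{eq:adj} follows
from~\eqref{eq:uv} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{lem:range}
In a centered state with $t\le8m/\eps$, every $s_j(y)$ lies between
$2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$.
\end{lem}
\begin{proof}
The upper bound holds because $y$ lies in the box. Take $h=E^{-1}(y^0-y)$. Then
$u_j=s_j(y^0)/s_j(y)-1\ge-1$, so $|u_j|\le u_j+2$. By the definition of $g$,
\[
 \sum_jw_j|u_j|\le t\,b\T(y^0-y)-g\T h+4m\le2^{O(\Lambda)}+\lambda^5\|h\| .
\]
On the other hand,
$\frac14\lambda^3\|h\|^2\le\|u\|_w^2\le2\|h\|\sum_jw_j|u_j|$. Together these give
$\|h\|\le2^{O(\Lambda)}$. Finally $s_j(y)\ge s_j(y^0)/(1+2\|h\|)$ and
$s_j(y^0)\ge1$.
\end{proof}

\subsection{Following the Path}

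To \emph{move} a state in direction $z=(h,X)$ is to replace it by
$(y+Eh,\,E(I+X),\,t)$. The next lemma linearizes the effect of a move. Its error
term does not depend on $m$ or $n$.

\begin{lem}\label{lem:linear}
For every centered state there is a self-adjoint operator $\mathcal H$ on
directions, with spectrum in $[\lambda^4,\lambda^{-1}]$, such that the following
holds. Moving in a direction $z$ with $\|z\|\le1/4$ yields a state, and its
residual $\nabla'$ satisfies
\[
 \|\nabla'-\nabla-\mathcal Hz\|=O\bigl(\|z\|^2+\|z\|\,\|\nabla\|\bigr).
\]
\end{lem}
\begin{proof}
We have $|u_j|\le2\|z\|\le\frac12$ and $\xi_j\le\|z\|\le\frac14$. The move
multiplies $s_j$ by $1+u_j>0$, and $I+X$ is invertible, so the result is a state.
It has $a_j'=(I+X)a_j/(1+u_j)$ and $r_j'=r_j\rho_j/(1+u_j)$, where
$\rho_j^2=1+2v_j+\xi_j^2$. Therefore
\begin{align*}
 g'&=(I+X)\Bigl(tE\T b-\sum_jw_j\,\rho_j^p(1+u_j)^{-p-1}\,a_j\Bigr),\\
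 I+G'&=(I+X)\Bigl(\sum_jw_j\,\rho_j^{p-2}(1+u_j)^{-p}\,
        \bar a_j\bar a_j\T\Bigr)(I+X).
\end{align*}
Taylor's formula gives
\begin{align*}
 \rho_j^p(1+u_j)^{-p-1}&=1+pv_j-(p+1)u_j+O(u_j^2+\xi_j^2),\\
 \rho_j^{p-2}(1+u_j)^{-p}&=1+(p-2)v_j-pu_j+O(u_j^2+\xi_j^2).
\end{align*}
Each remainder is $O(\|z\|)(|u_j|+\xi_j)$. By~\eqref{eq:uv} and~\eqref{eq:adj},
the remainders contribute $O(\|z\|^2)$ in norm to the two sums, and the linear
terms contribute $O(\|z\|)$. Expanding the factors $I+X$ now proves the claimed
estimate with
\[
 \mathcal Hz=\Bigl(\sum_jw_j\bigl((p+1)u_j-pv_j\bigr)a_j,\ \
 2X+\sum_jw_j\bigl((p-2)v_j-pu_j\bigr)\bar a_j\bar a_j\T\Bigr).
\]

For a second direction $\tilde z=(\tilde h,\tilde X)$ we have
\[
 \langle\tilde z,\mathcal Hz\rangle=2\langle\tilde X,X\rangle+\sum_jw_j
 \bigl((p+1)\tilde u_ju_j-p\,\tilde u_jv_j-p\,\tilde v_ju_j
       +(p-2)\tilde v_jv_j\bigr).
\]
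So $\mathcal H$ is self-adjoint, and by~\eqref{eq:uv} its operator norm is
$O(1)\le\lambda^{-1}$. Since $v_j^2\le2(u_j-v_j)^2+2u_j^2$, we also have
\begin{align*}
 \langle z,\mathcal Hz\rangle
 &=p\|u-v\|_w^2+\|u\|_w^2-2\|v\|_w^2+2\|X\|^2\\
 &\ge\tfrac12\|u\|_w^2-\tfrac74\|v\|_w^2+2\|X\|^2
  \ \ge\ \tfrac18\lambda^3\|h\|^2+\tfrac18\|X\|^2\ \ge\ \lambda^4\|z\|^2 .
  \qedhere
\end{align*}
\end{proof}

The residual is a sum over all answers, so we can only approximate it. Put
$Z_j=(a_j,\ \bar a_j\bar a_j\T,\ a_ja_j\T)$.

\begin{defi}
An \emph{estimate} at a state is a family of numbers $\hat w_j\ge0$ with
$\|\sum_j(\hat w_j-w_j)Z_j\|\le\lambda^{11}$. We write
$\hat\nabla=(\hat g,\hat G)$ for the residual computed with $\hat w$ in place of
$w$, and $\hat H=\sum_j\hat w_ja_ja_j\T$.
\end{defi}

\begin{lem}[Step]\label{lem:step}
Given a centered state and an estimate, move in direction $-\lambda\hat\nabla$
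and then multiply $t$ by $1+\lambda^{11}/\lceil\sqrt m\,\rceil$. The resulting
state is centered.
\end{lem}
\begin{proof}
The direction $z=-\lambda\hat\nabla$ has norm at most $2\lambda^6$, and
\[
 \nabla+\mathcal Hz=(\mathrm{Id}-\lambda\mathcal H)\nabla
   -\lambda\mathcal H(\hat\nabla-\nabla).
\]
By Lemma~\ref{lem:linear}, the residual after the move has norm at most
$(1-\lambda^5)\lambda^5+O(\lambda^{11})\le\lambda^5-\lambda^{10}/2$. This
intermediate state is centered. Applying~\eqref{eq:adj} to it with all $e_j=1$
gives $\|tE\T b\|\le1+2\sqrt{2m}\le4\sqrt m$. The change of $t$ therefore alters
the residual by at most $4\lambda^{11}\le\lambda^{10}/2$.
\end{proof}

\begin{lem}[Reconstruction]\label{lem:round}
Given a centered state with $t\ge4m/\eps$ and an estimate, the numbers
\[
 x_j=\frac{\hat w_j\,(1+a_j\T\hat H^{-1}\hat g)}{t\,s_j(y)}
\]
satisfy the hypotheses of Lemma~\ref{lem:penalty}.
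\end{lem}
\begin{proof}
By~\eqref{eq:uv}, the eigenvalues of $\hat H$ are at least
$\lambda^3/4-\lambda^{11}\ge\lambda^4$. Also $\|\hat g\|\le2\lambda^5$. Hence
$|a_j\T\hat H^{-1}\hat g|\le4\lambda\le1$, and $x_j\ge0$. Next,
\[
 tE\T\sum_jx_jM_j=\sum_j\hat w_ja_j+\hat g=tE\T b ,
\]
so $\sum_jx_jM_j=b$. Finally $\sum_j\hat w_j=\mathrm{tr}(I+\hat G)\le2m$, and thus
\[
 \opt-\sum_jx_jc_j\le b\T y-\sum_jx_jc_j=\sum_jx_js_j(y)\le4m/t\le\eps .\qedhere
\]
\end{proof}

\subsection{Computing Estimates on a Cover}

Estimates are obtained by sampling. We use the following lemma, which is proved
in Section~\ref{sec:sampling}.

\begin{lem}[Sampling]\label{lem:sampling}
Fix an even integer $p\ge2$. Let $f$ and $s$ be additive functions, and let
$\tau\ge1$ be an integer with $2^{-\tau}\le s\le2^\tau$ on $A$. There is a function
$W$ on $A$, within constant factors of $(f/s)^p$, with the following property.
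After $O(F\tau\log(Fm))$ operations we know $\sum_\alpha W(\alpha)$. With
$O(\tau+\log(Fm))$ further operations each, we can evaluate $W$ at a given
$\alpha$ or, if $W\ne0$, draw $\alpha$ with probability proportional to
$W(\alpha)$.
\end{lem}

\begin{lem}\label{lem:estimate}
Let $R\ge1$. At a centered state with $t\le8m/\eps$, we can compute an estimate,
together with $\hat\nabla$ and $\hat H$, with failure probability at most $1/(5R)$
and with $(F+m^{\omega+o(1)})\,\lambda^{-22}\,\Lambda\,\log^{O(1)}(FmR)$
operations, up to a constant factor.
\end{lem}
\begin{proof}
\emph{The distribution.} Draw $\ell=\lceil12\ln(20|A|R)\rceil$ independent uniform
vectors $\zeta_i\in\{-1,1\}^m$. The functions
$f_i(\alpha)=\zeta_i\T E\T M_\alpha$ are additive, and each is computed with
$O(m^2)$ operations. Fix $\alpha$ and let $\nu=\|E\T M_\alpha\|^2$. Then
$f_i(\alpha)^2$ has mean $\nu$ and second moment at most $3\nu^2$. By the
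Paley--Zygmund inequality, it is at least $\nu/2$ with probability at least
$1/12$. By Hoeffding's inequality, it exceeds $\ell\nu$ with probability at most
$2e^{-\ell/2}$. So, except with probability $1/(10R)$,
\[
 \tfrac12\|E\T M_\alpha\|^2\le\max_if_i(\alpha)^2\le\ell\,\|E\T M_\alpha\|^2
 \qquad\text{for all }\alpha\in A .
\]
Assume that this holds.

The function $\alpha\mapsto s_\alpha(y)$ is additive. By Lemma~\ref{lem:range} we
may apply Lemma~\ref{lem:sampling} to it and to each $f_i$, with
$\tau=O(\Lambda)$. The sum of the resulting functions $W_i$ lies between
$\Omega(w_\alpha)$ and $O(\ell^{p/2+1})w_\alpha$. We can evaluate and sample the
distribution $\pi$ proportional to this sum. Since $\sum_\alpha w_\alpha\le2m$,
\[
 w_\alpha/\pi_\alpha\le\Gamma m,\qquad\text{where }\Gamma=O(\ell^{p/2+1}).
\]

\emph{The estimate.} Draw $T$ independent samples from $\pi$. If $\alpha$ is drawn
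$T_\alpha$ times, put $\hat w_\alpha=T_\alpha w_\alpha/(T\pi_\alpha)$. For the box
constraints put $\hat w_j=w_j$. Then $\sum_\alpha\hat w_\alpha Z_\alpha$ is an
average of $T$ independent vectors. Each has mean $\sum_\alpha w_\alpha Z_\alpha$
and norm at most $5\Gamma m$, because $\|Z_\alpha\|\le5$. The norm of the error
therefore has expectation at most $5\Gamma m/\sqrt T$, and changing one sample
changes it by at most $10\Gamma m/T$. By McDiarmid's inequality, some
$T=O(\Gamma^2m^2\lambda^{-22}\log(10R))$ makes it at most $\lambda^{11}$, except
with probability $1/(10R)$.

\emph{The cost.} We never form the vectors $a_\alpha$. We compute $K=E\T\bar M$
and $K\T K$. Since $\chi_\alpha$ has $O(1)$ nonzero entries, we then obtain
$s_\alpha(y)$ and
$r_\alpha^2=\chi_\alpha\T K\T K\chi_\alpha/s_\alpha(y)^2$ from $\chi_\alpha$ with
$O(1)$ operations. Moreover,
\[
 \sum_\alpha\hat w_\alpha\bar a_\alpha\bar a_\alpha\T
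 =K\Bigl(\sum_\alpha\frac{\hat w_\alpha}{r_\alpha^2s_\alpha(y)^2}
   \chi_\alpha\chi_\alpha\T\Bigr)K\T .
\]
The inner matrix is accumulated with $O(T+m^2)$ operations, and two matrix
products remain. The other two sums are computed in the same way. So are the
contributions of the box constraints, with $E\T$ in place of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from the state of Lemma~\ref{lem:start} and apply Lemma~\ref{lem:step}
until $t\ge4m/\eps$. Throughout, $t\le8m/\eps$. Then apply Lemmas~\ref{lem:round}
and~\ref{lem:penalty}. This last stage inverts one positive definite matrix, and
its output is supported on the last sample.

The number of estimates needed is a number $R=O(\sqrt m\,\lambda^{-11}\Lambda)$
known in advance. We compute each by Lemma~\ref{lem:estimate} with fresh
randomness, so all succeed with probability at least $4/5$. A run that exceeds
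its time budget or meets an undefined operation is aborted. After reading $L$, the
total cost is
\[
 O\bigl(\sqrt m\,(F+m^{\omega+o(1)})\,\lambda^{-33}\Lambda^2
   \log^{O(1)}(Fm\Lambda)\bigr).
\]
We have $\lambda^{-33}=O((m|A|)^{66/p})$ and $|A|\le F^{O(1)}$, where the last
exponent does not depend on $p$. A sufficiently large constant $p$ therefore
gives the stated bound.
\end{proof}

For integer data, the exact value follows in the usual way.

\begin{cor}
Suppose that $L$ has integer coefficients and a finite optimum. Let a given
$\Delta\ge2$ bound the absolute values of these coefficients and of all minors of
$\left(\begin{smallmatrix}M&b\\c\T&0\end{smallmatrix}\right)$
in~\eqref{eq:primal}. Then $\opt$ can be computed exactly, with probability at
least $2/3$, within the bound of Theorem~\ref{thm:main} with $\log(m\Delta)$ in
place of $\log(U/\eps)$.
\end{cor}
\begin{proof}
By Cramer's rule, there are optimal primal and dual solutions of $\ell_1$-norm at
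most $m\Delta$, and $\opt$ has denominator at most $\Delta$. Take $U=m\Delta$ and
$\eps=1/(4m\Delta^3)$. The dual solution shows that $c\T x\le\opt+\eps m\Delta$.
So $|c\T x-\opt|\le1/(4\Delta^2)$, and continued fractions recover $\opt$.
\end{proof}

\section{Packing and Covering Programs}\label{sec:pos}

Call $L$ \emph{positive} if it maximizes or minimizes a nonnegative combination of
weight expressions, subject to \emph{packing} constraints $S\le r$ and
\emph{covering} constraints $S\ge r$. Here each $S$ is a nonnegative combination
of weight expressions and $r\ge0$.

\begin{thm}\label{thm:pos}
Let $U\ge2$ and $0<\eps\le1/2$ be given. Let $L$ be positive with a finite
optimum, and suppose that its coefficients and $\opt$ all lie in
$\{0\}\cup[1/U,U]$. A deterministic algorithm computes a weighting that satisfies
the covering constraints and exceeds no packing bound by more than a factor
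$1+\eps$. Its value is at least $\opt/(1+\eps)$ when maximizing, and at most
$(1+\eps)\opt$ when minimizing. Given a cover of size at most $F$, it uses
\[
 (F+|L|)\,\bigl(\eps^{-1}\log(FmU)\bigr)^{O(1)}
\]
operations, where the exponent depends on the queries and scopes. Given only the
database, the same bound holds with $F=N^{\sw}$. The weighting is returned as a
nonnegative combination of indicator functions of joins of blocks, together with
the values of all weight expressions of $L$.
\end{thm}

It suffices to achieve error $O(\eps)$ for $\eps\le1/20$. We turn the objective
into a constraint. As its bound we try $0$ and all powers of $1+\eps$ in
$[1/(2U),2U]$, and we keep the best successful attempt. A constraint $S\ge0$ is
dropped. A constraint $S\le0$ is enforced by deleting the bag tuples that match a
weight expression occurring in $S$ with positive coefficient. If this empties
$A$, only the zero weighting remains to be tested.

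After scaling rows, the task is as follows. Given a system $Px\le\mathbf1$,
$Cx\ge\mathbf1$, $x\ge0$, either report correctly that it is infeasible, or find
$x\ge0$ with $Px\le(1+O(\eps))\mathbf1$ and $Cx\ge\mathbf1$. We add a zero row to
$P$, so that it has at least one row. We enlarge $m$ by a constant and $U$
polynomially, so that $m$ bounds the number of rows, and all nonzero coefficients
and nonzero entries of $P$ and $C$ lie in $[1/U,U]$. Again
$\Lambda=\log(FmU/\eps)$.

\subsection{The Algorithm}

The parallel algorithm of~\cite{Young} increases each eligible variable in
proportion to its current value, and we cannot store these values. We instead
restart the increments in each phase. All eligible answers then receive the same
increment, so it suffices to count them. Put
\[
 K=\lceil\eps^{-1}\log_2(2m)\rceil,\qquad\kappa=\frac{\eps}{4K},\qquad
 \Delta_i=\frac{\eps}{2U|A|}(1+\kappa)^i .
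\]

The \emph{load} of a row is its entry of $Px$ or $Cx$. A covering row is
\emph{active} while its load is less than $K$. We start with $x=0$, and every row
has a multiplier that is initially $1$. When the load of a packing row grows by
$d$, its multiplier is multiplied by $1+d$. For an active covering row the factor
is $1-d$, and the multiplier is set to $0$ when the row becomes inactive. Let $p$
and $q$ be the vectors of packing and covering multipliers, with sums $|p|$ and
$|q|$.

The \emph{prices} of $\alpha$ are $p(\alpha)=p\T P_\alpha$ and
$q(\alpha)=q\T C_\alpha$. They are sums of nonnegative terms $p(e)$ and $q(e)$,
one for each weight expression $e$ to which $\alpha$ contributes. Round each
nonzero $p(e)$ down and each nonzero $q(e)$ up to a power of $1+\eps$. Call the
resulting sums $\tilde p(\alpha)$ and $\tilde q(\alpha)$.

At the start of a \emph{phase} we fix $\theta=|p|/|q|$. At any moment of the
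phase, $\alpha$ is \emph{good} if
\[
 \tilde q(\alpha)>0\qquad\text{and}\qquad
 \tilde p(\alpha)\le(1+\eps)\,\theta\,\tilde q(\alpha).
\]
Step $i=0,1,\dots$ of the phase adds $\Delta_i$ to $x_\alpha$ for every good
$\alpha$, and then updates the multipliers. The phase ends when no $\alpha$ is
good. If $|p|/|q|\le(1+\eps)\theta$ at that point, we report infeasibility, and
otherwise we start a new phase. As soon as no covering row is active, we stop and
return $x/K$.

\subsection{Correctness and Complexity}

\begin{lem}\label{lem:loads}
Each step raises the load of every packing row and of every active covering row
by at most $\eps$. While some covering row is active, all packing loads are at
most $(1+O(\eps))K$, and at most $2K$.
\end{lem}
\begin{proof}
We prove both claims by induction on the steps. So far $p$ has only increased and
$q$ has only decreased. Hence the set of good answers has only shrunk during the
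current phase, and $|p|/|q|\ge\theta$. An answer that is good at step $i$ has
therefore received all earlier increments of the phase. So
$x_\alpha\ge(\Delta_i-\Delta_0)/\kappa$, that is,
$\Delta_i\le\Delta_0+\kappa x_\alpha$. A row of load at most $2K$ thus gains at
most $\Delta_0U|A|+2K\kappa=\eps$.

Put $\gamma=(1+\eps)^3$. Every good $\alpha$ satisfies
$p(\alpha)/|p|\le\gamma\,q(\alpha)/|q|$. Let $\eta$ be the sum of
$\Delta_i\,q(\alpha)/|q|$ over the good $\alpha$. The step multiplies $|p|$ by at
most $1+\gamma\eta$, and $|q|$ by at most $1-\eta$. So $|p|\,|q|^\gamma$ does not
increase, and it remains at most $m^{1+\gamma}$.

Since all increments are at most $\eps$, a packing row of load $a$ has multiplier
at least $e^{(1-\eps)a}$. Likewise, an active covering row has multiplier at least
$e^{-(1+\eps)K}$. If some covering row is still active, it follows that
\[
 (1-\eps)a\le\ln|p|\le(1+\gamma)\ln m+\gamma(1+\eps)K .
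\]
As $\ln m\le\eps K$ and $\eps\le1/20$, this gives both bounds on $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
\emph{Correctness.} A returned vector satisfies the covering constraints. By
Lemma~\ref{lem:loads} it exceeds the packing bounds by a factor at most
$1+O(\eps)$, since the last step adds at most $\eps$ to each packing load.

If the system has a solution $x^*$, then $\sum_\alpha x^*_\alpha p(\alpha)\le|p|$
and $\sum_\alpha x^*_\alpha q(\alpha)\ge|q|$. So some $\alpha$ has $q(\alpha)>0$
and $p(\alpha)\le(|p|/|q|)\,q(\alpha)$. This $\alpha$ is good whenever
$|p|/|q|\le(1+\eps)\theta$. Hence a report of infeasibility is correct.

\emph{The number of steps.} While some row is active, $|p|/|q|$ lies in
$[1/m,\,me^{4K}]$. Each new phase multiplies $\theta$ by more than $1+\eps$, so
there are $O(K/\eps)$ phases. A good answer has an entry at least $1/U$ in an
active covering row. So $\Delta_i\le\eps U$ in every executed step, by
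Lemma~\ref{lem:loads}, and a phase has $O(\Lambda/\kappa)$ steps. There are
$O(\Lambda^3/\eps^4)$ steps in all.

\emph{The cost of a step.} All $p(e)$ and $q(e)$ are computed with $O(|L|)$
operations. The nonzero ones lie in $[e^{-2K}/U,\,mUe^{2K}]$, so there are
$O(\Lambda/\eps^2)$ possible rounded values. The \emph{type} of $\alpha$ lists, for
each scope, the two rounded terms of the weight expression that $\alpha$ matches
on this scope, or two zeros if there is none. There are $(\Lambda/\eps)^{O(1)}$
types, and the type determines whether $\alpha$ is good.

Every scope lies in a bag. Within a block, the answers of a given type are
therefore the join of a block obtained by filtering the bag relations. Counting
on these blocks gives the number of good answers that contribute to each weight
expression, and hence the increments of all loads. The filtered blocks, with the
coefficients $\Delta_i/K$, represent the output. Lemma~\ref{lem:cover} gives the
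bound with $F=N^{\sw}$.
\end{proof}

\section{Sampling on Tree Decompositions}\label{sec:sampling}

This section proves Lemma~\ref{lem:sampling}. It suffices to treat one block with
nonempty join $J$, since a block can be drawn according to its total weight. We
first delete the bag tuples that extend to no element of $J$. Assigning each scope
to a bag that contains it, we write
\[
 f(\alpha)=\sum_uf_u(\alpha_{|\Bag(u)}),\qquad
 s(\alpha)=\sum_us_u(\alpha_{|\Bag(u)}).
\]
Let $S_u$ be the intersection of $\Bag(u)$ with the bag of the parent of $u$, and
let $S_u=\emptyset$ at the root.

The terms of both sums can have either sign and can nearly cancel, so we cannot
round them. We remove the cancellations in $s$ using its positivity on $J$, and we
treat $f^p$ exactly.

\begin{lem}\label{lem:denominator}
For $\theta\in\{2^i:-\tau\le i\le\tau\}$ there are blocks with joins
$J_\theta\subseteq J$, obtained by filtering the bag relations, such that
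$\sum_{\theta:\,\alpha\in J_\theta}\theta^{-p}=\Theta(s(\alpha)^{-p})$ for all
$\alpha\in J$. They are computed from the tables $s_u$ with $O(F\tau\log F)$
operations.
\end{lem}
\begin{proof}
Going up the tree, put for $\beta\in R_u$
\[
 d_u(\beta)=s_u(\beta)+\sum_{u'\text{ child of }u}\mu_{u'}(\beta_{|S_{u'}}),
 \qquad \sigma_u(\beta)=d_u(\beta)-\mu_u(\beta_{|S_u}).
\]
Here $\mu_u(\gamma)$ is the minimum of $d_u$ over the tuples of $R_u$ that extend
$\gamma$, except that $\mu_u=0$ at the root. The $\mu$ terms telescope, so
$s(\alpha)=\sum_u\sigma_u(\alpha_{|\Bag(u)})$. Away from the root, $\sigma_u\ge0$
by definition. At the root, $\sigma_u(\beta)$ is the minimum of $s$ over the
elements of $J$ that extend $\beta$, so it is at least $2^{-\tau}$.

Consequently $\sigma(\alpha):=\max_u\sigma_u(\alpha_{|\Bag(u)})$ is
$\Theta(s(\alpha))$ and lies in $[2^{-\tau},2^\tau]$. Define $J_\theta$ by keeping
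the bag tuples with $\sigma_u\le\theta$. Then $\alpha\in J_\theta$ exactly when
$\theta\ge\sigma(\alpha)$. The sum in the statement is geometric, and its first
term lies between $(2\sigma(\alpha))^{-p}$ and $\sigma(\alpha)^{-p}$.
\end{proof}

\begin{lem}\label{lem:numerator}
Given a block of size at most $F$ and the tables $f_u$, the sum of $f(\alpha)^p$
over its join is computed with $O(F\log F)$ operations. If this sum is positive,
each sample with probability proportional to $f(\alpha)^p$ then takes $O(\log F)$
operations.
\end{lem}
\begin{proof}
We compute in the ring $\R[z]/(z^{p+1})$, where an operation costs $O(1)$. The
coefficient of $z^p$ in $\exp(zf(\alpha))=\prod_u\exp(zf_u(\alpha_{|\Bag(u)}))$ is
$f(\alpha)^p/p!$. Going up the tree, compute
\[
 \Phi_u(\beta)=\exp(zf_u(\beta))\prod_{u'\text{ child of }u}
 \Psi_{u'}(\beta_{|S_{u'}}),\qquad
 \Psi_u(\gamma)=\sum_{\beta\in R_u,\ \beta_{|S_u}=\gamma}\Phi_u(\beta),
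\]
and store all prefix sums of each sum $\Psi_u(\gamma)$. The value of $\Psi$ at the
root gives the required total.

To sample, we choose the bag tuples one node at a time, parents first. Suppose
that $u$ is next and that $\beta\in R_u$ agrees with the tuple of its parent. The
sum of $\exp(zf(\alpha))$ over the elements $\alpha$ that extend the earlier
choices and $\beta$ equals $\Xi\cdot\Phi_u(\beta)$. Here $\Xi$ is the product of
the factors $\exp(zf_{u'})$ at the nodes already treated and of the values
$\Psi_{u'}$ at their untreated children other than $u$. It does not depend on
$\beta$.

The coefficient of $z^p$ in $\Xi\cdot\Phi_u(\beta)$ is nonnegative because $p$ is
even, and it is proportional to the conditional probability of $\beta$. By
linearity, each prefix sum of these coefficients is obtained from a stored prefix
sum with $O(1)$ operations. Binary search then draws $\beta$.
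\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Put $W(\alpha)=f(\alpha)^p\sum_{\theta:\,\alpha\in J_\theta}\theta^{-p}$ and apply
Lemma~\ref{lem:numerator} to every $J_\theta$. To sample, draw $\theta$ with
probability proportional to $\theta^{-p}\sum_{\alpha\in J_\theta}f(\alpha)^p$, and
then draw $\alpha\in J_\theta$. To evaluate $W(\alpha)$, look up its bag tuples in
the tables $f_u$ and $\sigma_u$.
\end{proof}

\section{Applications}\label{sec:app}

We revisit the three programs of~\cite{CCNR}. The bounds derived from
Theorem~\ref{thm:pos} are for a fixed $\eps$. They assume that the numerical data
and the optimum are either zero or between $N^{-O(1)}$ and $N^{O(1)}$.

\subsection{Resource Delivery and Privacy Budgets}

The delivery program~\cite[Section~1.1]{CCNR} minimizes transport costs. Its
capacities are packing constraints and its orders are covering constraints, and it
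unfolds to size $O(N)$. Apart from variables that occur in a single atom, its query
is a $4$-cycle, and its scopes lie within atoms. The fractional hypertree width is
$2$ and the submodular width is $3/2$~\cite{PANDA}. On feasible instances,
Theorem~\ref{thm:pos} fulfils all orders with $\tilde O(N^{3/2})$ operations,
exceeding the capacities and the optimal cost by a factor at most $1+\eps$. The
bound of~\cite{CCNR} for solving this program to high accuracy is about
$N^{4.75}$.

The privacy program~\cite[Section~7.1]{CCNR} is a packing program with $\sw=1$.
Dividing the output of Theorem~\ref{thm:pos} by $1+\eps$ respects every privacy
budget and loses a factor at most $(1+\eps)^2$ in utility. This takes
$\tilde O(N+|L|)$ operations.

\subsection{The $s$-Measure of Graph Patterns}

Fix a pattern of submodular width $\sw$, and consider a graph of size $N$ with $v$
vertices. The program of Section~\ref{sec:example}, written for this pattern, has
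$m=O(v)$, and its feasible weightings have total weight at most $v$. So
Theorem~\ref{thm:main} computes the $s$-measure to any inverse polynomial error
with $O(\sqrt v\,(N^{\sw}+v^\omega)N^\delta)$ operations. The optimum is $0$ or
lies in $[1,v]$, so Theorem~\ref{thm:pos} approximates it with
$\tilde O(N^{\sw})$ operations. This is also the bound that PANDA gives for
deciding whether the pattern has a match at all, a question that any relative
approximation must answer.

\section{Conclusion and future work}

For fixed queries, the cost of solving an LP(CQ) program to high accuracy can be
made almost linear in the size of the factorization, with a factor $\sqrt m$ and an
additive term $m^{\omega+1/2}$. For positive programs and a fixed relative error,
neither overhead is needed.

Several questions remain. For a query with a single atom, $\sqrt m\,F$ is the
leading term of the bound of~\cite{LS15} for an explicit sparse matrix, so lowering
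it would improve that bound on such matrices. It is open whether inverse
maintenance can reduce our additive term to their $m^{5/2}$. Finally, we have
counted arithmetic operations, and we have not analyzed the precision that they
require.

\end{document}
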